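\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{standingassumption}{Standing Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{X_\varphi^*}
\newcommand{\Psc}{\mathcal P_{\mathrm{sc}}}

\title{The Optimal Worst-Case Order of Deterministic Single-Point\\ Second-Order Methods for Convex Simple Bilevel Optimization\\ under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast second-order methods can converge near a solution of a convex simple bilevel problem with a composite lower level, assuming Lipschitz Hessians, lower-level metric subregularity, and upper-level quadratic growth. Bai, Mordukhovich, Zeng, and Zhang recently obtained quadratic convergence when the smooth lower-level term has the form $h(Ax)$ with $h$ strictly convex. We consider all deterministic methods that evaluate both objectives at one common point per iteration. Without strict convexity, the best worst-case error after $N$ iterations, uniformly in the dimension, is $\exp(-\Theta(\lambda^N))$ with $\lambda=\sqrt[3]{7/2}\approx1.518$. The lower bound holds even if all derivatives are revealed and the nonsmooth term is a known second-order cone constraint. It is attained by a three-step cycle that uses the problem constants and possibly nonconvex subproblems. Evaluating the two objectives at different points restores order two. For strictly convex $h$, with $h(Ax)$ accessible only through the oracle, we show in the same model that the Hessian accuracy needed for order $1+\rho$, $0<\rho\le1$, is exactly the power $1+2\rho$ of the current error.
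\end{abstract}

\section{Introduction}

When a convex problem has many solutions, one often selects among them by a second criterion. This leads to simple bilevel optimization, which includes minimum-norm solutions of inverse problems and the selection of interpolating models in regression. We study the problem
\begin{equation}\label{simple}
\min_{x\in\R^n}F(x)\quad\text{s.t.}\quad x\in\X:=\mathop{\arg\min}_{y\in\R^n}\varphi(y),\qquad\varphi:=f+g,
\end{equation}
where $F$ and $f$ are smooth and convex, and $g$ is proper, closed, and convex. Its solution set and optimal value are denoted by $S^*$ and $F^*$.

Most algorithms for \eqref{simple} use first-order information; see, e.g., \cite{solodov,beck,sabach}. First-order lower bounds were proved by Zhang et al.\ \cite{zhang} for simple bilevel problems and by Ouyang and Xu \cite{ouyang} for affinely constrained problems. For bilevel programs with separate upper- and lower-level variables, Dong et al.\ \cite{dong} analyzed the global complexity of Newton-based methods that allow nonunique lower-level solutions.

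For the lower-level problem alone, fast local convergence is well understood. Regularized Newton and proximal Newton methods converge quadratically under an error bound for every convex $f$ with a Lipschitz Hessian \cite{li,yue,myzz}. In the other direction, Arjevani, Shamir, and Shiff \cite{ass} showed that a number of second-order evaluations of order $\log\log(1/\varepsilon)$ is necessary even under strong convexity. The role of inexact Hessians is described locally by the Dennis--Mor\'e theory \cite{dennis}; see \cite{chen} for optimal global rates.

Bai, Mordukhovich, Zeng, and Zhang \cite{bmzz} brought superlinear convergence to problem \eqref{simple}. Their method, SiB-Newton, applies proximal Newton steps to $\sigma_kF+\varphi$ with $\sigma_k\to0$. Near a solution it evaluates $F$ and $f$ at one point per iteration, and it has $R$-order $1+\rho$ for any prescribed $\rho\in(0,1]$. Besides metric subregularity and quadratic growth, their theorem uses two hypotheses that single-level methods do not need. The first is that $f=h\circ A$ with $h$ strictly convex. The second is that the Hessian error is $O(\omega_k^{2+3\rho})$, where $\omega_k$ bounds $\dist(x^k,S^*)$ up to a constant. We ask how far any method of this single-point kind can relax them.

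The obstruction to removing the first hypothesis is geometric. If $h$ is strictly convex, every Hessian of $f$ annihilates the directions of $\X$. For a general convex $f$, an evaluation at distance $d$ from $\X$ reveals these directions only up to an angle of order $d$. A step of length $t$ then creates an infeasibility of order $dt$, and an uncertainty of this size in the feasible set can move the solution by $\sqrt{dt}$. A method must therefore divide its evaluations between learning $\X$ and moving along it.

We obtain three results. First, we give a local method of order
\[
\lambda:=\sqrt[3]{7/2}=1.518\ldots
\]
for general convex $f$ (Theorem~\ref{thm:upper}). Second, we prove that no deterministic single-point method has a higher worst-case order, whatever subproblems it solves and however much it remembers (Theorem~\ref{thm:lower}). This is the main result. It shows that the first hypothesis cannot be dropped from a uniform quadratic guarantee for such methods. Third, we keep the first hypothesis and show that the exponent $2+3\rho$ can be lowered to $1+2\rho$ by a different step, and no further if $f$ is known only through its oracle (Theorem~\ref{thm:inexact}). For a single-level problem, the exponent $\rho$ suffices.

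These results count evaluations. The subproblems in our upper bounds need not be convex, and we do not claim that they can be solved efficiently. The lower bounds concern guarantees that are uniform over the class below. The dimension of the hard problem grows with the number of iterations, polylogarithmically in $1/\varepsilon$ in Theorem~\ref{thm:lower}. We make no claim about randomized methods or about the asymptotic order on one fixed problem.

\begin{standingassumption}
Fix $L\ge1$ and $0<r\le1/5$. The data of \eqref{simple} satisfy the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $F$ and $f$ are convex and of class $C^2$, with $L$-Lipschitz gradients and Hessians. Moreover, $F$ is bounded below, and $g$ is proper, closed, and convex with $0\in\operatorname{dom}g$.
\item There is $\bar x\in S^*$ with $\|\bar x\|\le r$ such that, whenever $\|x-\bar x\|\le1/L$, we have $\|\nabla F(x)\|\le L$ and
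\begin{align}
\dist(x,\X)&\le L\dist(0,\partial\varphi(x)),\label{eq:subreg}\\
\dist(x,S^*)^2&\le L\,(F(x)-F^*)\qquad\text{if }x\in\X.\label{eq:growth}
\end{align}
\end{enumerate}
\end{standingassumption}

Let $\mathcal P=\mathcal P(L,r)$ be the class of all such problems, in all dimensions. Let $\Psc$ be the subclass in which $f=h\circ A$ with $h$ strictly convex and of class $C^2$. Thus $\Psc$ is a quantitative form of the setting of \cite{bmzz}, and $\mathcal P$ is obtained by deleting Assumption~1 of that paper.

Section~\ref{sec:prelim} fixes the oracle model. Section~\ref{sec:upper} presents and analyzes the method. Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:inexact} treats inexact Hessians.

\section{Preliminaries}\label{sec:prelim}

Vectors carry the Euclidean norm. Matrices and derivative tensors $\nabla^i\phi$ carry the operator norm, and $\nabla^0\phi:=\phi$. We write $\B_R(x)$ for the closed ball of radius $R$ about $x$, and $\B_R:=\B_R(0)$. The projection onto a closed convex set $X$ is $\Proj_X$, and the distance to the empty set is $+\infty$.

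\begin{definition}
The \emph{second-order oracle} at $x$ returns the values, gradients, and Hessians of $F$ and $f$ at $x$. A \emph{single-point method} knows $n$, $L$, $r$, and the entire function $g$. It produces points $x^0,x^1,\ldots\in\R^n$, where $x^k$ is an arbitrary deterministic function of the oracle answers at $x^0,\ldots,x^{k-1}$.
\end{definition}

The local iteration of \cite{bmzz} with exact Hessians is a single-point method. So is every variant with other penalty parameters, other subproblems, or memory.

\begin{definition}
The worst-case error after $N$ evaluations is
\[
\mathcal E_N:=\inf_{\text{methods}}\ \sup_{\text{problems in }\mathcal P}\ \dist(x^N,S^*).
\]
We say that the \emph{optimal order} is $q>1$ if there are $c,C>0$ such that $\exp(-Cq^N)\le\mathcal E_N\le\exp(-cq^N)$ for all $N$. The same term is used for other classes and oracles.
\end{definition}

\section{A Residual Newton Method with Local Order $\sqrt[3]{7/2}$}\label{sec:upper}

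In this section, we bound $\mathcal E_N$ from above. Throughout the paper, $\kappa:=16L^2$.

\subsection{Residual Newton Method}

Given $x$, an approximation $B$ of $\nabla^2f(x)$, a radius $R$, and a tolerance $\eta$, set
\[
Y(x,R,\eta):=\bigl\{y\in\B_R(x):\ \dist\bigl(0,\nabla f(x)+B(y-x)+\partial g(y)\bigr)\le\eta\bigr\}.
\]
This set is compact because the graph of $\partial g$ is closed. Let $F_x$ be the second-order Taylor polynomial of $F$ at $x$. We call a pair $(d,t)$ \emph{valid} at $x$ if $\dist(x,\X)\le d$ and $\dist(x,S^*)\le t$. For a valid pair and $B=\nabla^2f(x)$, we use two steps:
\begin{itemize}
\item a \emph{lower step} returns any point of $Y(x,d,2Ld^2)$;
\item a \emph{bilevel step} returns any minimizer of $F_x$ over $Y(x,2t,3Ldt)$.
\end{itemize}
Each requires one oracle call. The bilevel step adapts the residual method for ill-posed problems \cite{grasmair}. The lower step plays a role similar to a second-order correction in sequential quadratic programming \cite{nocedal}. Algorithm~\ref{alg} combines them.

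\begin{algorithm}[!ht]
\caption{Cyclic residual Newton method}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $L$ and $r$. Set $x^0:=0$ and $\omega_0:=\sqrt r$.
\For{$i=0,1,2,\ldots$}
\State Obtain $x^{3i+1}$ from $x^{3i}$ by a lower step with $(d,t)=(\omega_i^2,\ \omega_i)$.
\State Obtain $x^{3i+2}$ from $x^{3i+1}$ by a bilevel step with $(d,t)=(\kappa\omega_i^4,\ 2\omega_i)$.
\State Obtain $x^{3i+3}$ from $x^{3i+2}$ by a bilevel step with $(d,t)=(2\kappa^2\omega_i^5,\ 5\kappa\omega_i^2)$.
\State Set $\omega_{i+1}:=\kappa^4\omega_i^{7/2}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Structural Properties}

Near $\X$, the linearization of $\nabla f$ is more accurate than Taylor's formula suggests. The reason is that $\nabla f$ is constant on $\X$, an observation that goes back to Mangasarian \cite{mangasarian}. The improvement on $\Psc$ is the property exploited in \cite[Remark~1]{bmzz}.

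\begin{lemma}\label{lem:remainder}
Let $x,y\in\R^n$ have distances $d_x,d_y$ from $\X$. Then
\[
\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|\le Ld_y\bigl(d_y+\|y-x\|\bigr)+Ld_x^2+Ld_x\|y-x\|.
\]
For problems in $\Psc$, the last term can be omitted.
\end{lemma}

\begin{proof}
Let $p,q\in\X$. Monotonicity of $\partial g$ gives $\langle\nabla f(p)-\nabla f(q),p-q\rangle\le0$, so $\nabla f(p)=\nabla f(q)$ by cocoercivity. Differentiating along the segment $[p,q]\subseteq\X$ gives $\nabla^2f(p)(q-p)=0$.

Now take $p=\Proj_{\X}(x)$, $q=\Proj_{\X}(y)$, and $H=\nabla^2f(x)$. The vector to be estimated equals
\[
\bigl[\nabla f(y)-\nabla f(q)-H(y-q)\bigr]+\bigl[\nabla f(p)-\nabla f(x)-H(p-x)\bigr]-H(q-p).
\]
The segment $[q,y]$ lies within $d_y+\|y-x\|$ of $x$, so Lipschitz continuity of $\nabla^2f$ bounds the two brackets by the first two terms of the claim. Also,
\[
\|H(q-p)\|=\|(H-\nabla^2f(p))(q-p)\|\le Ld_x\|y-x\|.
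\]
On $\Psc$, strict monotonicity of $\nabla h$ gives $Ap=Aq$, and hence $H(q-p)=0$.
\end{proof}

It follows that $Y$ is a close outer approximation of the feasible set.

\begin{lemma}\label{lem:sandwich}
Let $\|x-\bar x\|\le1/(2L)$, $\dist(x,\X)\le d\le R\le2/\kappa$, and $\|B-\nabla^2f(x)\|\le\delta$. If $\eta\ge Ld^2+\delta R+LdR$, then
\[
\X\cap\B_R(x)\subseteq Y(x,R,\eta)\subseteq\{y:\dist(y,\X)\le4L\eta\}.
\]
For problems in $\Psc$, it suffices that $\eta\ge Ld^2+\delta R$.
\end{lemma}

\begin{proof}
For $y\in\B_R(x)$ we have $d_y\le2R$. By Lemma~\ref{lem:remainder},
\[
\|\nabla f(y)-\nabla f(x)-B(y-x)\|\le\eta+3LRd_y.
\]
The case $d_y=0$ gives the first inclusion. If $y\in Y(x,R,\eta)$, then \eqref{eq:subreg} gives $d_y\le2L\eta+3L^2Rd_y\le2L\eta+d_y/2$.
\end{proof}

We next estimate the upper-level error. The solution need not be unique.

\begin{lemma}\label{lem:upper-model}
Let $\|x-\bar x\|\le1/(2L)$, $0<t\le1/\kappa$, and $\dist(x,S^*)\le t$. Let $Y$ be compact, with $\X\cap\B_{2t}(x)\subseteq Y\subseteq\B_{2t}(x)$. Then every minimizer $x^+$ of $F_x$ over $Y$ satisfies
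\[
\dist(x^+,S^*)\le2L\sqrt{\dist(x^+,\X)}+\kappa t^2.
\]
\end{lemma}

\begin{proof}
Put $t_+:=\dist(x^+,S^*)$ and $d_+:=\dist(x^+,\X)\le3t\le1$. Consider the point
\[
s:=\frac{t\Proj_{S^*}(x^+)+t_+\Proj_{S^*}(x)}{t+t_+}\in S^*.
\]
It satisfies
\[
\|s-x\|\le\frac{t(2t+t_+)+t_+t}{t+t_+}=2t,\qquad\|s-x^+\|\le\frac{tt_++3t_+t}{t+t_+}\le4t_+.
\]
Hence $s\in Y$ and $F_x(x^+)\le F_x(s)$. Since $\|\nabla(F-F_x)\|\le2Lt^2$ on $\B_{2t}(x)$, we obtain $F(x^+)-F^*\le8Lt^2t_+$.

Both $x^+$ and $p:=\Proj_{\X}(x^+)$ lie in $\B_{1/L}(\bar x)$. Thus \eqref{eq:growth} gives $\dist(p,S^*)^2\le L(Ld_++8Lt^2t_+)$, and
\[
t_+^2\le2d_+^2+2\dist(p,S^*)^2\le4L^2d_++\kappa t^2t_+.
\]
Solving this quadratic inequality proves the claim.
\end{proof}

\subsection{Local Superlinear Convergence}

Suppose that $\|x-\bar x\|\le1/(2L)$ and that $(d,t)$ is valid at $x$, with $0<d\le t\le1/\kappa$. By Lemmas~\ref{lem:sandwich} and \ref{lem:upper-model}, both steps are well defined, and the following pairs are valid at the new point:
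\begin{equation}\label{eq:steps}
\text{lower step: }(\kappa d^2,\ 2t),\qquad\text{bilevel step: }\bigl(\kappa dt,\ \kappa(\sqrt{dt}+t^2)\bigr).
\end{equation}
Starting from $d=t^2$, bilevel steps alone give order $3/2$. The cycle does better, since $7/2>(3/2)^3$.

\begin{theorem}\label{thm:upper}
Let $r\le\kappa^{-6}$. For every problem in $\mathcal P(L,r)$, Algorithm~\ref{alg} is well defined and satisfies
\[
\dist(x^N,S^*)\le\exp(-\lambda^N)\qquad\forall\,N\ge0.
\]
\end{theorem}

\begin{proof}
Since $\kappa^2\omega_{i+1}\le(\kappa^2\omega_i)^{7/2}$, we have $\omega_i\le\kappa^{-2-(7/2)^i}$ and $\omega_{i+1}\le\omega_i/2$. The steps of cycle $i$ have total length at most $5\omega_i$. All iterates therefore stay within $r+10\omega_0\le1/(2L)$ of $\bar x$. Every pair used in cycle $i$ satisfies $d\le t\le2\omega_i\le1/\kappa$.

The pair $(\omega_0^2,\omega_0)$ is valid at $x^0$. Suppose that $(\omega_i^2,\omega_i)$ is valid at $x^{3i}$. By \eqref{eq:steps} and $2\kappa\omega_i\le1$, the pairs
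\[
(\kappa\omega_i^4,\ 2\omega_i),\qquad(2\kappa^2\omega_i^5,\ 5\kappa\omega_i^2),\qquad(10\kappa^4\omega_i^7,\ 21\kappa^{5/2}\omega_i^{7/2})
\]
are valid at the next three iterates. The last pair is componentwise at most $(\omega_{i+1}^2,\omega_{i+1})$, which completes the induction. With $i=\lfloor N/3\rfloor$ we get $\dist(x^N,S^*)\le2\omega_i\le\kappa^{-\lambda^{N-2}}$, and $\ln\kappa\ge\ln16>\lambda^2$.
\end{proof}

\begin{remark}\label{rem:two}
Order two is attainable on $\mathcal P$ if $f$ and $F$ may be evaluated at different points $y^k$ and $x^k$. Let $x^0=y^0=0$ and $d_0=t_0=r\le\kappa^{-6}$, and set
\[
d_{k+1}:=\kappa d_k^2,\qquad t_{k+1}:=2L\sqrt{d_k}+\kappa t_k^2.
\]
Generate $y^k$ by lower steps with $d=d_k$, and let $x^{k+1}$ minimize $F_{x^k}$ over $Y(y^k,2/\kappa,d_k/(4L))\cap\B_{2t_k}(x^k)$. Induction gives $d_k\le\kappa^{-1-5\cdot2^k}$ and $t_k\le\frac12\kappa^{-1-2^{k-1}}$. Summing the step lengths shows that $\B_{2t_k}(x^k)\subseteq\B_{2/\kappa}(y^k)$. Lemmas~\ref{lem:sandwich} and \ref{lem:upper-model} then give $\dist(y^k,\X)\le d_k$ and $\dist(x^k,S^*)\le t_k$. In view of the next section, using two sequences is a provable advantage.
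\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that no single-point method does essentially better than the best schedule of the two rules in \eqref{eq:steps}. As usual for oracle lower bounds \cite{nemyud,ass}, the problem is built while the method runs, using directions orthogonal to its past queries. The specific difficulty here is to tilt the lower-level solution set without changing earlier answers, while $f$ remains convex and its third derivative remains bounded.

\subsection{Auxiliary Results}\label{sec:aux}

In terms of the exponents of $d$ and $t$, the rules \eqref{eq:steps} become the ``stay'' and ``move'' maps
\[
\mathsf S(a,b):=(2a,\ b),\qquad\mathsf M(a,b):=\Bigl(a+b,\ \min\Bigl\{\frac{a+b}2,\ 2b\Bigr\}\Bigr).
\]
Both preserve the inequality $a\ge2b$, and under it neither decreases $b$. We call an application of $\mathsf M$ a \emph{doubling} if $a\ge3b$ and a \emph{reset} otherwise. A doubling doubles $b$, and a reset produces a pair with $a=2b$. The first lemma identifies the fastest growth of $b$.

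\begin{lemma}\label{lem:game}
Let $(a_0,b_0)=(2,1)$, and let each $(a_k,b_k)$ be obtained from its predecessor by $\mathsf S$ or $\mathsf M$. Then $a_k\le2^{k+1}$ and
\[
b_k/b_j\le5\cdot2^{2j/5}\lambda^{k-j}\qquad\forall\,0\le j\le k.
\]
\end{lemma}

\begin{proof}
Each step at most doubles $a$, which gives the first claim. For the second, we use
\[
\lambda>3/2,\qquad\lambda^3=7/2,\qquad\lambda^5>8,
\]
the last because $(7/2)^5>512$. Put $c:=a-b\ge b$. The map $\mathsf S$ replaces $c$ by $2c+b\le3c$. A doubling leaves $c$ unchanged. A reset replaces $b$ by $c/2+b\le2b$.

Two applications of $\mathsf S$ separated only by doublings multiply $c$ by at most $8$. Indeed, they produce $2(2c+b)+b'$, where $b'\le2c+b$ is $b$ times a power of two. If $b'\le2b$, this is at most $8c$. If $b'\ge4b$, then $3b\le2c$, and it is at most $3(2c+b)\le8c$.

Consider now a stretch without resets that starts at $(c,b)$ and has $m$ steps $\mathsf S$ and $l$ doublings. Its final value $c'$ satisfies
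\begin{equation}\label{eq:stretch}
2^lb\le c'\le\Gamma_mc,\qquad\text{where }\Gamma_{2i}:=8^i,\quad\Gamma_{2i+1}:=3\cdot8^i.
\end{equation}
Since $\Gamma_m\le2^{1+3m/2}$, we have $2^{5l/2}\le(2c/b)\,2^{3(m+l)/2}$. The stretch therefore multiplies $b$ by
\begin{equation}\label{eq:partial}
2^l\le(2c/b)^{2/5}\lambda^{m+l}.
\end{equation}

Define a \emph{block} to be such a stretch starting with $c=b$, followed by one reset. By \eqref{eq:stretch}, a block has $2^l\le\Gamma_m$ and multiplies $b$ by a factor
\[
G\le\min\{2^{l+1},\ \Gamma_m/2+2^l\}.
\]
We claim that $G\le\lambda^{m+l+1}$. If $2(l+1)\le3m$, then $2^{l+1}\le8^{(m+l+1)/5}$, and the claim follows. Otherwise, $2^l\le\Gamma_m$ leaves two cases:
\begin{itemize}
\item $(m,l)=(2i,3i)$, where $G\le\frac32\,8^i\le\lambda^{5i+1}$;
\item $(m,l)=(2i+1,3i+1)$, where $G\le\frac72\,8^i\le\lambda^{5i+3}$.
\end{itemize}

The steps $j+1,\ldots,k$ begin with a possibly empty stretch without resets, whose initial ratio is $c/b\le2^{j+1}$. Any remaining steps consist of one reset, several blocks, and a final stretch without resets that starts with $c=b$. Applying \eqref{eq:partial} to the two stretches gives
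\[
b_k/b_j\le2^{2(j+2)/5}\cdot2\cdot2^{2/5}\lambda^{k-j}\le5\cdot2^{2j/5}\lambda^{k-j}.\qedhere
\]
\end{proof}

We next describe the geometry shared by all our hard problems. Write $x=(u,v,z)\in\R^D\times\R^D\times\R$, and let $g$ be the indicator function of
\[
K:=\{(u,v,z):\|v\|\le z\}.
\]
A \emph{chain} consists of a diagonal matrix $\Sigma$, orthonormal vectors $e_0,\ldots,e_m\in\R^D$ with $\Sigma e_k=\tau_ke_k$ and $\tau_k>0$, numbers $s_k$, and affine functions $\Delta_k:\R^D\to\R$ such that
\[
\nabla\Delta_k\in\operatorname{span}\{e_j:j<k\},\qquad\Delta_k(\bar u)=\tau_ks_k,\qquad\text{where }\bar u:=\sum_ks_ke_k.
\]
Put $\bar x:=(\bar u,0,0)$ and
\[
w_k(x):=v-\Sigma u+\sum_{j\le k}\Delta_j(u)e_j,\qquad w:=w_m,\qquad\nu_k(x):=\langle e_k,v-\Sigma u\rangle.
\]
Then $w(x)=v-T(u-\bar u)$ with $T:=\Sigma-\sum_ke_k\nabla\Delta_k^\top$. If $\|T\|\le1$, the Jacobian $W$ of $w$ has norm at most $\sqrt2$.

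\begin{lemma}\label{lem:chain}
Consider a chain with $\|T\|\le1$ and $\|\bar u\|\le1/5$. Let $f\ge0$ be smooth and convex, positive wherever $w\ne0$, and such that $\frac14\|w\|^2\le f\le\|w\|^2$ on $\B_1$. Let $F$ be smooth, with $\nabla^2F\succeq\frac12I$ and $\nabla F(\bar x)=(\sum_k\pi_ke_k,0,1)$. Suppose that the solution of the triangular system
\begin{equation}\label{eq:multiplier}
\tau_ky_k=-\pi_k+\sum_{l>k}\langle\nabla\Delta_l,e_k\rangle y_l,\qquad0\le k\le m,
\end{equation}
satisfies $\sum_ky_k^2\le1$. Then $S^*=\{\bar x\}$, and \eqref{eq:subreg} and \eqref{eq:growth} hold for every $L\ge8$.
\end{lemma}

\begin{proof}
We have $\min\varphi=0$ and $K\cap\{w=0\}\cap\B_1\subseteq\X\subseteq K\cap\{w=0\}$. For $x\in K\cap\B_{1/5}(\bar x)$, the point
\[
x':=\bigl(u,\ v-w(x),\ z+\|w(x)\|\bigr)
\]
lies in $K\cap\{w=0\}$, and $\|x'-x\|=\sqrt2\|w(x)\|\le2/5$. Thus $x'\in\X$. By convexity,
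\[
\dist(x,\X)^2\le8\varphi(x)\le8\dist(0,\partial\varphi(x))\dist(x,\X).
\]
This proves \eqref{eq:subreg}, which is trivial outside $K$.

With $y:=\sum_ky_ke_k$, system \eqref{eq:multiplier} says that $\nabla F(\bar x)=(-T^\top y,0,1)$. For $x\in\X$ we have $v=T(u-\bar u)$, so
\[
\langle\nabla F(\bar x),x-\bar x\rangle=z-\langle y,v\rangle\ge0.
\]
Hence $F(x)-F(\bar x)\ge\frac14\|x-\bar x\|^2$ on $\X$.
\end{proof}

In both applications, $\Sigma$ is fixed before the method starts, and each of its eigenvalues has multiplicity $3(m+1)$. After seeing the query $x^k=(u^k,v^k,z^k)$, we can therefore choose a unit vector $e_k$ in any prescribed eigenspace so that
\begin{equation}\label{eq:orth}
e_k\perp e_j\quad(j<k),\qquad e_k\perp u^j,\ v^j\quad(j\le k).
\end{equation}
In particular, $\nu_k(x^j)=0$ for $j\le k$.

\subsection{Choice of the Lower-Level Solution Set}

Fix $N$ and a single-point method, and take $m=N$. Until the end of Proposition~\ref{prop:instance}, $C$ denotes absolute constants. We use a parameter $\Lambda$ that exceeds a sufficiently large absolute constant and satisfies $2^{-\Lambda}\le r$. Set
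\[
\epsilon_k:=2^{-\Lambda(k+1)^2},\qquad\text{so that}\quad\epsilon_k\le2^{-2\Lambda k}\epsilon_j\quad(j<k).
\]
For now, assume that all queries lie in $\B_3$. Other queries are handled in the proof of Theorem~\ref{thm:lower}.

\paragraph{Scales.}
Each index $k\ge1$ will receive a type, $\mathsf S$ or $\mathsf M$. The index $0$ counts as a reset, hence as type $\mathsf M$. The types determine $(a_k,b_k)$ as in Lemma~\ref{lem:game}. Define
\[
\xi_k:=\frac14\prod_{j\le k}\epsilon_j^{1/b_j},\qquad d_k:=\xi_k^{a_k},\qquad t_k:=\xi_k^{b_k},\qquad\gamma_k:=d_k/\epsilon_k.
\]
Then $d_k\le t_k^2$, with equality at resets. For $k\ge1$ we have $t_k=\epsilon_k\xi_{k-1}^{b_k}\le\epsilon_kt_{k-1}$ and $d_k\le\epsilon_k^2\xi_{k-1}^{a_k}$. Consequently, both sequences decrease, and
\begin{equation}\label{eq:scales}
\gamma_k\le\epsilon_kd_{k-1}^2\ \ (\text{type }\mathsf S),\qquad
\gamma_k\le\epsilon_kd_{k-1}t_{k-1}\ \ (\text{type }\mathsf M),\qquad
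t_k=\epsilon_kt_{k-1}^2\ \ (\text{doubling}).
\end{equation}
Since $2^{2/5}<\lambda$, Lemma~\ref{lem:game} gives
\begin{align}
\log_2(1/t_k)&=2b_k+\Lambda\sum_{j\le k}(j+1)^2\,b_k/b_j\le C\Lambda\lambda^k,\label{eq:tk}\\
\log_2(1/d_k)&\le2^{k+1}\bigl(2+\Lambda(k+1)^3\bigr)\le\Lambda2^{4k+2}.\label{eq:dk}
\end{align}
Set
\[
(s_k,\tau_k):=(t_k,\ \gamma_k/t_k)\quad(\text{type }\mathsf M),\qquad(s_k,\tau_k):=(4\gamma_k,\ 1/4)\quad(\text{type }\mathsf S).
\]
Because $\gamma_k/t_k\le t_k/\epsilon_k\le1/4$, in both cases
\[
\tau_ks_k=\gamma_k,\qquad0<s_k\le t_k,\qquad d_k\le\tau_k\le1/4.
\]
Over all sequences of types and all $k\le N$, the number $\tau_k$ takes fewer than $2^{N+1}$ values. Let $\Sigma$ have each of them as an eigenvalue of multiplicity $3(N+1)$. Then $\Sigma$ does not depend on the method, and $n=2D+1\le12(N+1)2^N$.

\paragraph{Response to a query.}
We maintain the affine function
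\[
H_k(u):=t_i-\langle e_i,u\rangle,\qquad\text{where $i$ is the last index $i\le k$ of type }\mathsf M.
\]
It measures the remaining distance to $\bar u$ in the direction $e_i$. When $x^k$ arrives and $k\ge1$, we assign type $\mathsf S$ if
\[
|H_{k-1}(u^k)-H_{k-1}(u^{k-1})|\le\tfrac12H_{k-1}(u^{k-1}),
\]
and type $\mathsf M$ otherwise. For each $k\ge0$, we then choose $e_k$ in the $\tau_k$-eigenspace according to \eqref{eq:orth}. This procedure ensures that
\begin{equation}\label{eq:H}
t_k\le H_k(u^j)\le2^k\qquad(j\le k).
\end{equation}
Indeed, for type $\mathsf M$ we have $H_k(u^j)=t_k$ by \eqref{eq:orth}. For type $\mathsf S$ we have $H_k=H_{k-1}$, and \eqref{eq:H} follows inductively from the test and $t_k\le t_{k-1}/2$. Finally, define
\[
\Delta_k(u):=\begin{cases}\gamma_k,&\text{if $k=0$ or $k$ has type }\mathsf S,\\[1mm]
\gamma_k\Bigl(1-\dfrac{H_{k-1}(u)}{H_{k-1}(u^{k-1})}\Bigr),&\text{otherwise.}\end{cases}
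\]
Thus we shift the solution set when the method stays, and tilt it about the previous query when the method moves. Since $H_{k-1}(\bar u)=0$, these data form a chain. Put
\[
\ell_k:=\|w_k(x^k)\|,\qquad\bar x^k:=\Bigl(\sum_{j\le k}s_je_j,\ 0,\ 0\Bigr).
\]

\begin{lemma}\label{lem:data}
The chain satisfies $\|T\|\le1$ and $\|\bar u\|\le r$. Moreover, for $0\le k\le N$:
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla\Delta_k\|\le\epsilon_kd_j$ and $|\Delta_k(u^j)|\le\epsilon_kd_j^2$ for $j<k$;
\item $\ell_k\ge d_k$ and $\frac34\ell_k\le\|w(x^k)\|\le\frac54\ell_k$;
\item $\|x^j-\bar x^k\|\ge t_k$ and $\|x^j-\bar x\|\ge t_k$ for $j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For type $\mathsf S$, (i) follows directly from \eqref{eq:scales}. For type $\mathsf M$, \eqref{eq:scales} and \eqref{eq:H} give $\|\nabla\Delta_k\|\le\gamma_k/t_{k-1}\le\epsilon_kd_{k-1}$. Also, $\Delta_k(u^j)=0$ if $j=k-1$ or if $k-1$ has type $\mathsf M$. In the remaining case, $j\le k-2$ and $k-1$ has type $\mathsf S$, so
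\[
|\Delta_k(u^j)|\le\epsilon_kd_{k-1}2^{k-1}\le\epsilon_k2^{k-1}\epsilon_{k-1}^2d_{k-2}^2\le\epsilon_kd_j^2.
\]
This proves (i). Hence $\|T\|\le1/4+\sum_k\epsilon_k\le1$. Also, $\|\bar u\|\le2t_0\le r$.

The test defining the types gives $|\Delta_k(u^k)|\ge\gamma_k/2\ge d_k$. Since $\nu_k(x^k)=0$, the $e_k$-component of $w_k(x^k)$ is $\Delta_k(u^k)$, and thus $\ell_k\ge d_k$. By (i),
\[
\|w(x^k)-w_k(x^k)\|\le\sum_{l>k}\epsilon_ld_k^2\le\ell_k/4.
\]
This proves (ii). Finally, $H_k$ is $1$-Lipschitz and vanishes at the $u$-components of $\bar x^k$ and $\bar x$, so (iii) follows from \eqref{eq:H}.
\end{proof}

\subsection{Construction of the Objectives}

The function $\frac12\|w\|^2$ would reveal the whole chain at the first query. We first remove the later terms near each query, and then restore convexity by a multiplicative weight. Fix a smooth cutoff $\beta:\R^n\to[0,1]$ that equals $1$ on $\B_{1/16}$ and $0$ outside $\B_{1/8}$. We take it to be a fixed function of $\|x\|^2$, so that its derivative bounds do not depend on $n$.

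With $q_k:=\nu_k\Delta_k+\frac12\Delta_k^2$, we have $\frac12\|w\|^2=\frac12\|v-\Sigma u\|^2+\sum_kq_k$. Define
\begin{equation}\label{eq:Q}
Q:=\frac12\|v-\Sigma u\|^2+\sum_{k=0}^N\chi_kq_k,\qquad\chi_k(x):=\prod_{j<k}\Bigl[1-\beta\Bigl(\frac{x-x^j}{d_j}\Bigr)\Bigr].
\end{equation}
Then $Q=\frac12\|w\|^2-P$, where $P:=\sum_k(1-\chi_k)q_k$ is supported in the union of the balls $V_j:=\B_{d_j/8}(x^j)$. By Lemma~\ref{lem:data}(ii),
\begin{equation}\label{eq:wV}
\|w(x)\|\ge\ell_j/2\ge d_j/2\qquad\forall\,x\in V_j.
\end{equation}

\begin{lemma}\label{lem:patch}
If $j$ is the smallest index with $x\in V_j$, then $\|\nabla^iP(x)\|\le\epsilon_j\|w(x)\|^{3-i}$ for $0\le i\le3$.
\end{lemma}

\begin{proof}
The $k$th term of $P$ vanishes near $x$ unless $k>j$. For $k>j$, let $l$ be the largest index below $k$ with $x\in V_l$. The factors of $\chi_k$ with index above $l$ equal $1$ near $x$, so
\[
\|\nabla^i(1-\chi_k)(x)\|\le Ck^3d_l^{-i}.
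\]
By \eqref{eq:orth} and Lemma~\ref{lem:data}(i), on $V_l$ we have
\[
|\nu_k|\le d_l,\qquad\|\nabla\nu_k\|\le2,\qquad|\Delta_k|\le2\epsilon_kd_l^2,\qquad\|\nabla\Delta_k\|\le\epsilon_kd_l.
\]
Hence $\|\nabla^iq_k(x)\|\le C\epsilon_kd_l^{3-i}$. The product rule and \eqref{eq:wV} bound the $i$th derivative of the $k$th term by $Ck^3\epsilon_k\|w(x)\|^{3-i}$. For large $\Lambda$, we have $C\sum_{k>j}k^3\epsilon_k\le\epsilon_j$.
\end{proof}

The Hessian of $P$ is of size $\epsilon_j\|w\|$. A weight with bounded Hessian would supply only curvature of size $\|w\|^2$ along the null space of $W$. We therefore use a weight with a smoothed conical tip at each query. Put
\[
\varrho_k(x):=\bigl(\|x-x^k\|^2+\ell_k^2\bigr)^{1/2},\qquad p_k:=1+\frac1{\log_2(1/d_k)},\qquad\mu_k:=\frac{\sqrt{\epsilon_k}}{\Lambda2^{4k+3}},
\]
and define
\begin{equation}\label{eq:Phi}
\Phi:=\sum_{k=0}^N\Phi_k,\qquad\Phi_k(x):=\sqrt{\epsilon_k}\,\varrho_k(x)^{p_k}\prod_{j<k}\Bigl[1-\beta\Bigl(\frac{x-x^j}{\varrho_k(x^j)}\Bigr)\Bigr].
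\end{equation}

\begin{lemma}\label{lem:weight}
On $\B_3$, we have $0\le\Phi\le\frac1{100}$ and
\[
\|w\|^{i-1}\|\nabla^i\Phi\|\le\frac1{100}\quad(i=1,2,3),\qquad\nabla^2\Phi\succeq\frac12\Bigl(\max_j\frac{\mu_j}{\varrho_j}\Bigr)I.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:data}(ii) gives
\begin{equation}\label{eq:wrho}
\|w(x)\|\le\tfrac54\ell_k+\sqrt2\|x-x^k\|\le2\varrho_k(x).
\end{equation}
Fix $x\in\B_3$. Then $d_k\le\varrho_k(x)\le C$, so $\frac12\le\varrho_k(x)^{p_k-1}\le C$.

Say that $j<k$ \emph{covers} $k$ if $\|x-x^j\|\le\varrho_k(x^j)/8$. Otherwise, the $j$th cutoff factor in $\Phi_k$ equals $1$ near $x$. If $j$ covers $k$, then $\varrho_k(x)/\varrho_k(x^j)\in[7/8,9/8]$, because $\varrho_k$ is $1$-Lipschitz. Since $\|\nabla^i(\varrho_k^{p_k})\|\le C\varrho_k^{p_k-i}$, the product rule yields
\begin{equation}\label{eq:Phik}
\|\nabla^i\Phi_k(x)\|\le C(k+1)^3\sqrt{\epsilon_k}\,\varrho_k(x)^{1-i},\qquad0\le i\le3.
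\end{equation}
Summing over $k$ and using \eqref{eq:wrho} proves the upper estimates for large $\Lambda$.

For the curvature estimate, put $M:=\max_j\mu_j/\varrho_j(x)$. If no index covers $k$, then
\[
\nabla^2\Phi_k(x)=\sqrt{\epsilon_k}\,p_k\varrho_k^{p_k-2}\Bigl[I-(2-p_k)\frac{(x-x^k)(x-x^k)^\top}{\varrho_k^2}\Bigr]\succeq\frac{\sqrt{\epsilon_k}\,(p_k-1)}{2\varrho_k}I\succeq\frac{\mu_k}{\varrho_k}I,
\]
where the last inequality is \eqref{eq:dk}. If $j$ covers $k$, then \eqref{eq:wrho} gives $\ell_j\le\frac43\|w(x^j)\|\le\frac83\varrho_k(x^j)$, and therefore $\varrho_j(x)\le4\varrho_k(x)$. By \eqref{eq:Phik} and $\sqrt{\epsilon_k}\le2^{-\Lambda k}\sqrt{\epsilon_j}$, for large $\Lambda$,
\[
\|\nabla^2\Phi_k(x)\|+\frac{\mu_k}{\varrho_k(x)}\le\frac{C(k+1)^3\sqrt{\epsilon_k}}{\varrho_j(x)}\le2^{-k-1}\frac{\mu_j}{\varrho_j(x)}\le2^{-k-1}M.
\]
The maximum $M$ is thus attained at an index that is not covered. That term contributes at least $MI$, and the other uncovered terms are positive semidefinite. Covered indices satisfy $k\ge1$, so their Hessians have total norm at most $M/2$.
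\end{proof}

We can now define the objectives. Let
\[
\psi(x):=1+\frac{\|x\|^2}{100}+\Phi(x).
\]
Let $\zeta:\R^n\to[0,1]$ be a fixed smooth function of $\|x\|^2$ that equals $1$ on $\B_2$ and $0$ outside $\B_3$. Let $\vartheta:\R\to\R$ be smooth, convex, zero on $(-\infty,1]$, positive on $(1,\infty)$, and affine with slope $1$ on $[4,\infty)$. Set
\begin{align}
f(x)&:=\zeta(x)\psi(x)Q(x)+C_0\,\vartheta(\|x\|^2),\label{eq:f}\\
F(x)&:=\frac12\|x\|^2+z-\sum_{k\text{ doubling}}t_k\langle e_k,u\rangle\,\beta\Bigl(\frac{x-\bar x^{k-1}}{t_{k-1}}\Bigr).\label{eq:F}
\end{align}

\begin{proposition}\label{prop:instance}
There are absolute constants $C_0$ and $L_0$ such that $(F,f,g)\in\mathcal P(L,r)$ for every $L\ge L_0$. Moreover, $F$ and $f$ are of class $C^\infty$, $F$ is strongly convex, and $S^*=\{\bar x\}$.
\end{proposition}

\begin{proof}
All sums are finite and $\ell_k>0$, so both functions are smooth. We verify the hypotheses of Lemma~\ref{lem:chain} together with the derivative bounds.

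\emph{Convexity of $\psi Q$.} On $\B_3$ we have $\|w\|\le5$, $1\le\psi\le1.1$, $\|\nabla\psi\|\le0.07$, and $\|w\|^{i-1}\|\nabla^i\psi\|\le C$ for $i=2,3$. Since $(W+w\nabla\psi^\top)^\top(W+w\nabla\psi^\top)\succeq0$,
\begin{align*}
\nabla^2\bigl(\tfrac12\psi\|w\|^2\bigr)&=\psi W^\top W+W^\top w\nabla\psi^\top+\nabla\psi\,w^\top W+\tfrac12\|w\|^2\nabla^2\psi\\
&\succeq\|w\|^2\bigl(\tfrac12\nabla^2\psi-\nabla\psi\nabla\psi^\top\bigr)\succeq\tfrac12\|w\|^2\nabla^2\Phi\succeq0.
\end{align*}
Outside the balls $V_j$, this is the Hessian of $\psi Q$. Otherwise, let $j$ be the smallest index with $x\in V_j$. Then $\varrho_j(x)\le\frac98\ell_j\le3\|w(x)\|$ by \eqref{eq:wV}. Lemma~\ref{lem:patch} gives $\|\nabla^2(\psi P)(x)\|\le C\epsilon_j\|w(x)\|$. With Lemma~\ref{lem:weight}, for large $\Lambda$,
\[
\nabla^2(\psi Q)(x)\succeq\Bigl(\frac{\mu_j}{12}-C\epsilon_j\Bigr)\|w(x)\|\,I\succeq0.
\]

\emph{Bounds on $f$.} On $\B_3$, Lemma~\ref{lem:patch} gives $|P|\le5\epsilon_0\|w\|^2$, so
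\[
\tfrac14\|w\|^2\le\psi Q\le\|w\|^2.
\]
It also gives $\|\nabla^iQ\|\le C\|w\|^{2-i}$ for $i\le2$ and $\|\nabla^3Q\|\le1$. By the product rule, $\psi Q$ and its first three derivatives are bounded on $\B_3$ by an absolute constant. Choose an absolute $C_0\ge1$ that bounds $\|\nabla^2(\zeta\psi Q)\|$. For $\|x\|<2$, both terms of \eqref{eq:f} have positive semidefinite Hessians. For $\|x\|\ge2$, the second term has Hessian $2C_0I$. Hence $f$ is convex, and $\|\nabla^2f\|,\|\nabla^3f\|\le C$ on $\R^n$. Moreover, $f=\psi Q$ on $\B_1$ and $f>0$ outside $\B_1$.

\emph{Bounds on $F$.} On the support of the $k$th term in \eqref{eq:F}, we have $|\langle e_k,u\rangle|\le t_{k-1}$. By \eqref{eq:scales}, its $i$th derivative has norm at most
\[
Ct_kt_{k-1}^{1-i}=C\epsilon_kt_{k-1}^{3-i},\qquad0\le i\le3.
\]
Thus $\frac12I\preceq\nabla^2F\preceq2I$ and $\|\nabla^3F\|\le1$ on $\R^n$, and $\|\nabla F\|\le3$ on $\B_1$.

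\emph{The multiplier.} Since $\|\bar x-\bar x^{k-1}\|\le2t_k<t_{k-1}/16$, every cutoff in \eqref{eq:F} equals $1$ near $\bar x$. Therefore $\nabla F(\bar x)$ has the form required in Lemma~\ref{lem:chain}, with $\pi_k=0$ at doublings and $\pi_k=s_k$ otherwise. At a reset, $\pi_k/\tau_k=t_k^2/\gamma_k=\epsilon_k$. For type $\mathsf S$, $\pi_k/\tau_k=16\gamma_k\le\epsilon_k$. For $l>k$, we have $\|\nabla\Delta_l\|\le\epsilon_ld_k\le\epsilon_l\tau_k$. System \eqref{eq:multiplier} thus gives
\[
|y_k|\le\epsilon_k+\sum_{l>k}\epsilon_l|y_l|.
\]
Backward induction yields $|y_k|\le2\epsilon_k$, and Lemma~\ref{lem:chain} applies.
\end{proof}

It remains to check that the queries can be answered before the construction is finished.

\begin{theorem}\label{thm:lower}
There is an absolute constant $L_0$ such that, for every $r\in(0,1/5]$, there is $C_r>0$ with the following property. For every $L\ge L_0$, every $N$, and every deterministic single-point method, some problem in $\mathcal P(L,r)$ of dimension $n\le12(N+1)2^N$ satisfies
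\[
\dist(x^k,S^*)\ge\exp(-C_r\lambda^k),\qquad0\le k\le N.
\]
In this problem, $F$ and $f$ are of class $C^\infty$, $F$ is strongly convex, and $g$ is the indicator of $K$. The assertion remains true if the oracle returns all derivatives of $F$ and $f$ at each query.

Consequently, for $L\ge L_0$ and $r\le\kappa^{-6}$, the optimal order on $\mathcal P(L,r)$ is $\sqrt[3]{7/2}$.
\end{theorem}

\begin{proof}
In \eqref{eq:Q}, \eqref{eq:Phi}, and \eqref{eq:F}, the terms of index $k$ are determined by $x^0,\ldots,x^k$. They vanish in a neighborhood of each $x^j$ with $j<k$. For $Q$ and $\Phi$ this follows from the cutoffs, and for $F$ it follows from Lemma~\ref{lem:data}(iii). We answer the query $x^j$ using only the terms of index at most $j$. These answers agree with all derivatives of the final functions at $x^j$. When run on the final problem, the method therefore produces the same points.

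Outside $\B_3$, the objectives are $\frac12\|x\|^2+z$ and $C_0\vartheta(\|x\|^2)$, whatever the queries are. If the method asks about such a point, we answer with these formulas and continue the construction as if it had asked about the origin. The actual query is at distance greater than $1$ from $\bar x$.

By Proposition~\ref{prop:instance}, the final problem is admissible and $S^*=\{\bar x\}$. Lemma~\ref{lem:data}(iii) and \eqref{eq:tk} give $\|x^k-\bar x\|\ge t_k\ge2^{-C\Lambda\lambda^k}$, where $\Lambda$ depends only on $r$. The last assertion follows by combining this with Theorem~\ref{thm:upper}.
\end{proof}

Equivalently, for these $L$ and $r$, the optimal number of evaluations needed to guarantee distance $\varepsilon$ is $\log_\lambda\ln(1/\varepsilon)+O(1)$.

\section{Inexact Hessians}\label{sec:inexact}

We return to the class $\Psc$ and examine the second hypothesis of \cite{bmzz}. For $\theta>0$, the \emph{$\theta$-inexact oracle} is the second-order oracle with $\nabla^2f(x)$ replaced by any symmetric matrix $B$ such that
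\begin{equation}\label{eq:inexact}
\|B-\nabla^2f(x)\|\le\dist(x,S^*)^\theta.
\end{equation}
The method knows $\theta$, but it is not given $h$ or $A$. Let $\mathcal E_N^\theta$ be the corresponding worst-case error, where the supremum runs over $\Psc$ and over all admissible answers. The lower bounds below use a bidiagonal chain, as do the classical bounds for linear equations and affine constraints \cite{nemirovski,ouyang}.

\begin{theorem}\label{thm:inexact}
Let $L\ge8$ and $N\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $1<\theta\le3$ and $r$ is sufficiently small in terms of $L$ and $\theta$, then the optimal order on $\Psc$ with the $\theta$-inexact oracle is $(1+\theta)/2$.
\item If $\theta=1$, then $\mathcal E_N^\theta\ge\exp(-C_rN\ln(N+1))$ for some $C_r>0$.
\item If $0<\theta<1$, then $\mathcal E_N^\theta\ge\frac r2(12N)^{-1/(1-\theta)}$.
\end{enumerate}
The lower bounds hold with $F=\frac12\|x\|^2+z$ and a least-squares function $f$.
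\end{theorem}

\begin{proof}
Put $q:=(1+\theta)/2$.

\emph{Upper bound in (i).} Let $x^0=0$, $\omega_0=\sqrt r$, and $\omega_{k+1}=2\kappa\omega_k^q$, with $r$ so small that $2\kappa\omega_0^{q-1}\le1/2$. Let $x^{k+1}$ minimize $F_{x^k}$ over $Y(x^k,2\omega_k,3L\omega_k^{2q})$, formed with the returned matrix $B$. The iterates stay within $r+4\omega_0\le1/(2L)$ of $\bar x$.

Suppose that $(\omega_k^2,\omega_k)$ is valid at $x^k$. Then the Hessian error is at most $\omega_k^\theta$, and $L\omega_k^4+2\omega_k^{1+\theta}\le3L\omega_k^{2q}$. Lemma~\ref{lem:sandwich} for $\Psc$ and Lemma~\ref{lem:upper-model} give
\[
\dist(x^{k+1},\X)\le12L^2\omega_k^{2q}\le\omega_{k+1}^2,\qquad\dist(x^{k+1},S^*)\le\kappa\omega_k^q+\kappa\omega_k^2\le\omega_{k+1}.
\]
Hence $\mathcal E_N^\theta\le\omega_N\le\exp(-cq^N)$ for some $c>0$.

\emph{The hard problems.} Let $m\ge N$. Choose $s_k>0$, $\tau_k\in(0,1/2]$, and nonincreasing $\delta_k\in(0,1]$ with
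\[
\tau_ks_k=\tfrac14\delta_{k-1}s_{k-1},\qquad1\le k\le m.
\]
Let $\Sigma$ have the eigenvalues $\tau_k$, each with multiplicity $3(m+1)$. Choose $e_k$ by \eqref{eq:orth}, with $x^k:=x^N$ for $k>N$, and set
\[
\Delta_0:=\tau_0s_0,\qquad\Delta_k(u):=\tfrac14\delta_{k-1}\langle e_{k-1},u\rangle,\qquad f:=\tfrac12\|w\|^2.
\]
This is a chain with $\|T\|\le1$. At $x^k$, $k<N$, we return the value, gradient, and Hessian of $\frac12\|w_k\|^2$, which depends only on $x^0,\ldots,x^k$.

Let $W_k$ be the Jacobian of $w_k$. By \eqref{eq:orth}, $w(x^k)=w_k(x^k)$, and this vector is orthogonal to every $e_l$ with $l>k$. The range of $W-W_k$ lies in the span of these $e_l$, so the returned value and gradient are exact. Moreover, $\|W\|,\|W_k\|\le\sqrt2$, and $W-W_k$ is a weighted shift of norm at most $\delta_k/4$. Therefore
\begin{equation}\label{eq:chain-error}
\|W_k^\top W_k-\nabla^2f\|\le\delta_k.
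\end{equation}
Condition \eqref{eq:orth} and system \eqref{eq:multiplier}, with $\pi_k=s_k$ and $y_{m+1}:=0$, give
\begin{equation}\label{eq:chain-y}
\|x^k-\bar x\|^2\ge\sum_{l\ge k}s_l^2,\qquad\tau_k|y_k|\le s_k+\tfrac14\delta_k|y_{k+1}|.
\end{equation}

\emph{Lower bounds in (i) and (ii).} Take $m=N$ and
\[
s_0:=\frac r8,\qquad s_k:=\frac{s_{k-1}^q}{4\sqrt{k+1}},\qquad\tau_k:=4(k+1)s_k,\qquad\delta_k:=s_k^\theta\le s_k.
\]
Then $\|\bar u\|\le r$. Backward induction in \eqref{eq:chain-y} gives $|y_k|\le1/(2k+2)$, so $\sum_ky_k^2\le1$. By Lemma~\ref{lem:chain}, the problem belongs to $\Psc$ and $\dist(x^k,S^*)\ge s_k$. Thus \eqref{eq:chain-error} implies \eqref{eq:inexact}. Finally, $\ln(1/s_N)$ is $O(q^N)$ if $q>1$ and $O(N\ln(N+1))$ if $q=1$.

\emph{Lower bound in (iii).} Put $\varepsilon:=\frac r2(12N)^{-1/(1-\theta)}$, and take
\[
m:=2N-1,\qquad s_k:=\varepsilon/\sqrt N,\qquad\delta_k:=\varepsilon^\theta,\qquad\tau_k:=\varepsilon^\theta/4.
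\]
Then $\|\bar u\|=\sqrt2\,\varepsilon\le r$. By \eqref{eq:chain-y}, $|y_k|\le8\sqrt N\varepsilon^{1-\theta}$, so $\sum_ky_k^2\le128N^2\varepsilon^{2-2\theta}\le1$. Lemma~\ref{lem:chain} applies again, and $\dist(x^k,S^*)\ge\varepsilon$ for $k\le N$. This verifies \eqref{eq:inexact} and proves the bound.
\end{proof}

\begin{remark}
For $0<\rho\le1$, Theorem~\ref{thm:inexact} shows that order $1+\rho$ is attainable with $\theta=1+2\rho$ and with no smaller exponent. In particular, quadratic convergence requires Hessians accurate to the cube of the error. For the lower-level problem alone, Hessian error $d^\rho$ at distance $d$ from $\X$ suffices: Lemma~\ref{lem:sandwich} with $R=d$ and $\eta=3Ld^{1+\rho}$ gives a new distance of at most $\kappa d^{1+\rho}$. Thus an accuracy exponent in $(0,1)$ yields superlinear convergence for one level, but not even a dimension-free linear rate for two.
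\end{remark}

\end{document}
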